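# A SHORT CONVERGENCE PROOF FOR THE COMPRESSIVE SPECTRAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mackey, Schaeffer, and Osher [8] gave two convergence theorems, one explicit and one implicit, for linear spectral schemes that are made sparse by an $\ell^1$ penalty of weight $\mu$. We obtain both from one short argument, which needs neither a stability nor a consistency analysis of the sparse scheme. If the linear scheme is Lax–Richtmyer stable, the sparse and full solutions differ by $O(\mu/dt)$ on bounded time intervals. The error may be measured in any norm that is uniformly dominated by the largest coefficient, such as the $L^2$ norm of [8]. The matrix in the implicit energy is taken to be Hermitian positive definite. An example shows that the statement about the order of convergence fails without the condition on the norm.

**Key words.** Spectral method, Soft thresholding, Stability, Backward error.

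**AMS subject classifications.** 65M12, 65M15, 65M70

## 1 Introduction

Solutions of multiscale partial differential equations often have few significant Fourier coefficients. Schaeffer, Caflisch, Hauck, and Osher [13] exploited this by soft thresholding the coefficients after each time step. From an expansion of the forward Euler step, they identified the scaling $\mu=O(dt^{1+\delta})$ for the threshold.

The central results of Mackey, Schaeffer, and Osher [8, Theorems 4.3 and 4.4] state that this scaling gives convergence for consistent and stable linear schemes. They also state that the order is retained when $\mu$ is as small as the local truncation error. The explicit and implicit cases have separate proofs. Each bounds the size of the sparse iterates, estimates the truncation error of the sparse scheme, and infers convergence. Because the sparse scheme is nonlinear, a bound on its iterates does not by itself control the propagation of errors, so the inference takes a further argument. For the Euler schemes, the contraction estimates in [8, Theorems 4.1 and 4.2] can supply it. We know of no other proof of the two convergence theorems.

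Related questions have been studied for other kinds of compression. Harten [5] and Cohen, Kaber, Müller, and Postel [2] compare a thresholded multiresolution scheme with its uncompressed reference scheme. For low-rank tensors, boundedness of truncated multistep schemes is shown in [11] when the update has norm $1+O(dt)$. Convergence follows in [10] from consistency and a Lipschitz condition on the increment, and [3] adds control of the ranks. Implicit steps that are solved only up to a tolerance are analyzed in [1, 12].

Here we use a single fact about the sparse scheme: *each sparse step is an exact step of the linear scheme, with its output or its input changed by at most $\mu$ in every coefficient.* The output is changed in the explicit case, and the input in the implicit case. In both, the assumed stability of the linear scheme bounds the effect of the change, and it remains only to add up these effects.

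The ingredients are known. The coefficientwise bounds appear in [8], and we reprove them. Treating a residual as a change of the data is backward error analysis [14]. The summation is the classical "Lady Windermere's fan" [4], which also governs the accumulation of round-off [6]. For an explicit one-step contraction it reduces to the recursion familiar from [5, 2], and we claim no gain over that special case. Our contribution is the observation that these ingredients prove both theorems of [8] at once, including multistep schemes that are stable without being contractive.

Section 2 defines the schemes and the hypotheses. Section 3 contains the two theorems and their complete proof. The remaining material is not needed for that proof: Section 4 examines the choice of norm, Section 5 gives two examples, and Section 6 concludes.

### 1.1 Notation

All vectors are vectors of Fourier coefficients, so we omit hats.

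- $N$ – the number of modes, which may depend on $dt$ in any way.
- $T$ – the final time. Time levels satisfy $n\,dt\le T$.
- $S$, $S_\mu$ – the linear scheme and its sparse version, with iterates $u^n,u_\mu^n\in\mathbb C^N$.
- $y^n$ – the exact solution at time $n\,dt$, represented on the $N$ modes.
- $\|\cdot\|_\alpha$ – the $\ell^\alpha$ norm. The norm used to measure errors is $\|\cdot\|$.

## 2 Preliminary

### 2.1 The Schemes

A linear scheme $S$ takes starting values $u^0,\dots,u^q$ and computes

$$u^{n+1}=Q(u^n,\dots,u^{n-q}):=\sum_{i=0}^q Q_iu^{n-i}+g. \tag{2.1}$$

The matrices $Q_i$ and the source $g$ may depend on $n$. The *explicit sparse scheme* is

$$u_\mu^{n+1}=\operatorname{shrink}\big(Q(u_\mu^n,\dots,u_\mu^{n-q}),\mu\big),\qquad \operatorname{shrink}(w,\mu)_k=\max(|w_k|-\mu,0)\frac{w_k}{|w_k|}, \tag{2.2}$$

where zero entries remain zero.

For $u_t+Lu=f$, let $L_h$ and $f_h$ be the discretized operator and source, and put $A=I+dt\,L_h$. Backward Euler is the case of (2.1) with $q=0$ and

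$$Q(w)=A^{-1}(w+dt\,f_h).$$

The *implicit sparse scheme* is

$$u_\mu^{n+1}=\underset{w}{\operatorname{argmin}}\ \ \mu\|w\|_1+\tfrac12w^*Aw-\operatorname{Re}\,w^*(u_\mu^n+dt\,f_h). \tag{2.3}$$

This is [8, (3.2)] in complex notation. As that variational principle presupposes, $A$ is Hermitian positive definite. The minimizer then exists, is unique, and equals the backward Euler step when $\mu=0$.

In both cases $S_\mu$ has the same starting values as $S$.

### 2.2 Stability, Consistency, and Norms

The *state* of a run $w$ at level $j$ is $(w^j,\dots,w^{j-q})$. We call $S$ *stable* if any two runs of $S$, started at a level $j\ge q$ from arbitrary states, satisfy

$$\|w^n-\tilde w^n\|\le M\max_{0\le i\le q}\|w^{j-i}-\tilde w^{j-i}\|,\qquad j\le n\le T/dt, \tag{2.4}$$

with $M$ independent of $dt$ and $N$. The difference of two runs solves (2.1) with $g=0$, so this is ordinary Lax–Richtmyer stability [7]. The condition $\|u^{n+1}\|\le\|u^n\|$ on the homogeneous scheme, which is used in [8], gives $M=1$.

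The starting error and the local truncation error of $S$ are

$$\varepsilon=\max_{0\le j\le q}\|u^j-y^j\|,\qquad \tau=\max_j\|y^{j+1}-Q(y^j,\dots,y^{j-q})\|.$$

As in [8], $\tau$ is not divided by $dt$. We call $S$ *consistent* if $\tau=o(dt)$ and $\varepsilon\to0$. It has *local order* $s$ if $\tau=O(dt^s)$, with starting values of the matching accuracy $\varepsilon=O(dt^{s-1})$. The corresponding order of convergence is $s-1$.

Finally, the norm must be put on the same scale as the threshold. We require

$$\|w\|\le\kappa\|w\|_\infty,\qquad\text{with $\kappa$ independent of $dt$ and $N$.} \tag{2.5}$$

This is the convention of [8]. The implicit proof there takes the $L^2$ norm to be $N^{-1/2}\|w\|_2$, and the explicit proof counts a change of at most $\mu$ in each coefficient as an error $O(\mu)$.

Condition (2.5) holds with $\kappa=1$ for $\ell^\infty$ and for all the averaged norms $N^{-1/\alpha}\|w\|_\alpha$. The averaging factor does not affect stability. The condition also holds for $N^{-1}\|w\|_2$, which is the $L^2$ norm under the non-unitary DFT of [8, Section 7.3], and for any fixed norm on a fixed grid.

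## 3 Theoretical Results

**THEOREM 3.1 (Convergence, Explicit Scheme).** *Suppose that the linear scheme (2.1) is stable in a norm satisfying (2.5), and let $S_\mu$ be given by (2.2). Then, for $n\,dt\le T$,*

$$\|u_\mu^n-u^n\|\le M\kappa\,n\mu \tag{3.1}$$

*and*

$$\|u_\mu^n-y^n\|\le M\varepsilon+MT\,\frac{\tau+\kappa\mu}{dt}. \tag{3.2}$$

*In particular:*

*(i) Let $\mu=o(dt)$, for instance $\mu=O(dt^{1+\delta})$ with $\delta>0$. If $S$ is consistent, or just convergent for the given data, then $S_\mu$ converges.*

*(ii) If $S$ has local order $s$ and $\mu=O(dt^p)$ with $p\ge s$, then $S_\mu$ retains the order of convergence $s-1$.*

**THEOREM 3.2 (Convergence, Implicit Scheme).** *Suppose that $A$ is Hermitian positive definite and that backward Euler is stable in a norm satisfying (2.5). Then all the conclusions of Theorem 3.1 hold for the sparse scheme (2.3).*

One proof serves for both.

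*Proof.* We first write a step of $S_\mu$ as a step of $S$ modified by a vector $r$ with $\|r\|_\infty\le\mu$. In the explicit case, shrink moves each entry by at most $\mu$, so

$$u_\mu^{j+1}=Q(u_\mu^j,\dots,u_\mu^{j-q})+r. \tag{3.3}$$

In the implicit case, set $r=Au_\mu^{j+1}-u_\mu^j-dt\,f_h$, so that

$$u_\mu^{j+1}=Q(u_\mu^j+r). \tag{3.4}$$

Subtracting $tr_k$, with $t>0$, from the $k$th entry of the minimizer $u_\mu^{j+1}$ raises the energy in (2.3) by at most

$$t\mu|r_k|-t|r_k|^2+\tfrac12t^2A_{kk}|r_k|^2.$$

This must be nonnegative for every $t>0$, and so $|r_k|\le\mu$.

Now fix $n\ge q$, since the bounds are immediate at earlier levels. For $q\le j\le n$, let $z_j$ be the vector reached at level $n$ by running $S_\mu$ up to level $j$ and $S$ afterwards. Thus $z_q=u^n$ and $z_n=u_\mu^n$.

The vectors $z_{j+1}$ and $z_j$ come from two runs of $S$ whose initial states differ only by $r$ in the newest vector. These runs start at level $j+1$ in case (3.3), and at level $j$ in case (3.4). By (2.4) and (2.5),

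$$\|u_\mu^n-u^n\|\le\sum_{j=q}^{n-1}\|z_{j+1}-z_j\|\le n\,M\kappa\mu,$$

which is (3.1).

The exact solution also satisfies (3.3), with $\|r\|\le\tau$. Repeat the sum with $y$ in place of $u_\mu$. Now $z_n=y^n$ and $\|z_q-u^n\|\le M\varepsilon$, so we get the usual bound $\|y^n-u^n\|\le M\varepsilon+nM\tau$. Adding (3.1) and using $n\le T/dt$ gives (3.2). Claims (i) and (ii) follow from these two bounds. ∎

The proof does not use a norm bound or a contraction estimate for $S_\mu$, an equivalence theorem, or subdifferential calculus. It also needs no separate estimate of $A^{-1}r$: in (3.4) the residual sits in the input of the step, where the stability hypothesis already applies.

Any update satisfying (3.3) or (3.4) with $\|r\|_\infty\le\mu$ obeys the same bounds. This includes hard thresholding at level $\mu$, and any iteration for (2.3) that is stopped once its residual meets this bound. It also includes an invertible non-Hermitian $A$, if the sparse step is taken to be a solution $w$ of $u_\mu^n+dt\,f_h-Aw\in\mu\,\partial\|w\|_1$.

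## 4 The Choice of Norm

The explicit theorem of [8] does not name a norm in its statement. One might try to read it in an unaveraged $\ell^\alpha$ norm, with $1\le\alpha<\infty$ and $N\to\infty$. Our proof still gives (3.1) and (3.2), but with $\kappa=N^{1/\alpha}$. Under this reading the claim about the order is false, even for analytic data.

To see this, apply forward Euler to $u_t+u=0$, with $u_k^0=2^{-|k|}$ for $|k|\le K$. Take $T=1$, $dt=1/n$ and $\mu=dt^2$, and let $K\to\infty$ with $n$. The linear scheme is a contraction and has local order 2 in every $\ell^\alpha$. With $\rho=1-dt$, induction gives

$$(u_\mu^j)_k=\rho^j2^{-|k|}-dt\,(1-\rho^j)$$

as long as the right side is positive. For fixed $k$ and large $n$, this holds through $j=n$, because $\rho^n\to e^{-1}$. Since $\rho^n\le e^{-1}$, we obtain

$$y_k^n-(u_\mu^n)_k\ge(1-e^{-1})\,dt.$$

The number of modes with this property tends to infinity. Hence $\|u_\mu^n-y^n\|_\alpha/dt\to\infty$, and first order convergence is lost.

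Thus (2.5) cannot be dropped from Theorem 3.1(ii). For smooth solutions, however, little is lost in the unaveraged norms under the contraction hypothesis of [8].

**THEOREM 4.1 (Unaveraged Norms, Explicit Scheme).** *Let $q=0$ and $\|\cdot\|=\|\cdot\|_\alpha$, and suppose that $\|Q_0w\|_\alpha\le\|w\|_\alpha$ for all $w$. If $0<\theta<1$ and $\sum_k|y_k^n|^\theta\le R$ at all levels, then the scheme (2.2) satisfies*

$$\|u_\mu^n-y^n\|_\alpha\le\varepsilon+T\,\frac{\tau+R\mu^{1-\theta}}{dt}.$$

Suppose that the $y_k^n$ are the Fourier series coefficients of a smooth periodic solution. Their rapid decay gives, for every $\theta$, a constant $R$ independent of $dt$ and $N$. Choosing $\theta$ with $(1+\delta)(1-\theta)>1$ shows that, for consistent $S$, the sparse scheme still converges when $\mu=O(dt^{1+\delta})$. Likewise, the loss of order in (ii) is arbitrarily small. We prove Theorem 4.1 in the Appendix.

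## 5 Examples

### 5.1 Stationary Problem

For $u_t=0$ on a fixed grid, take $Q_0=A=I$. Both sparse schemes give $u_\mu^n=\operatorname{shrink}(u^0,n\mu)$, and therefore

$$\|u_\mu^n-u^n\|_\infty=\min(n\mu,\|u^0\|_\infty).$$

So (3.1) is attained with $M=\kappa=1$. For nonzero data, the condition $\mu=o(dt)$ is also necessary for convergence.

### 5.2 Transport Equation, 1D

In [8, Section 8.1], the equation $u_t+a(x)u_x=0$ with $0<a_-\le a\le a_+$ is solved by the leap frog scheme

$$u^{n+1}=u^{n-1}-2\,dt\,PDu^n.$$

Here $D=\operatorname{diag}(ik)$ with $|k|\le K$. The matrix $P$ represents multiplication by $a$, so it is Hermitian with spectrum in $[a_-,a_+]$.

This scheme does not satisfy $\|u^{n+1}\|\le\|u^n\|$ for all states, as one sees by taking $u^n=0\ne u^{n-1}$. It does satisfy (2.4) in $L^2$ when $dt\,a_+K\le\gamma<1$, with

$$M^2=\frac{2a_+(1+\gamma)}{a_-(1-\gamma)}. \tag{5.1}$$

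The standard verification is in the Appendix. Theorem 3.1 therefore covers the sparse leap frog scheme.

## 6 Conclusion

For a stable linear scheme and a norm satisfying (2.5), one sparse step changes the final answer by at most $M\kappa\mu$, and there are at most $T/dt$ steps. This accounts for both convergence theorems of [8]. We have not considered the sparse operator approximation or the Proximal-Galerkin algorithm of [8], which are not part of those theorems.

## Appendix

Proof of Theorem 4.1:

*Proof.* We use the nonexpansiveness of shrink, as suggested in [13]. For $b,c\ge0$ and $|\xi|=|\eta|=1$,

$$|b\xi-c\eta|^2=(b-c)^2+bc\,|\xi-\eta|^2.$$

Shrinking $b$ and $c$ increases neither term on the right. So shrink is nonexpansive in each entry, and hence in $\ell^\alpha$. Also,

$$\|\operatorname{shrink}(y^{n+1},\mu)-y^{n+1}\|_\alpha\le\sum_k\min(|y_k^{n+1}|,\mu)\le R\mu^{1-\theta}.$$

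Inserting $\operatorname{shrink}(y^{n+1},\mu)$ between $u_\mu^{n+1}$ and $y^{n+1}$ gives

$$\|u_\mu^{n+1}-y^{n+1}\|_\alpha\le\|Q(u_\mu^n)-y^{n+1}\|_\alpha+R\mu^{1-\theta}\le\|u_\mu^n-y^n\|_\alpha+\tau+R\mu^{1-\theta}.$$

Summing over the steps proves the bound. ∎

Proof of (5.1):

*Proof.* We use the classical energy method [9]. Put $x^n=P^{-1/2}u^n$ and $B=dt\,P^{1/2}DP^{1/2}$. Then $B$ is skew-Hermitian with operator norm at most $\gamma$, and $x^{n+1}-x^{n-1}=-2Bx^n$. Taking the real inner product with $x^{n+1}+x^{n-1}$ shows that

$$\|x^{n+1}\|_2^2+\|x^n\|_2^2+2\operatorname{Re}\langle Bx^n,x^{n+1}\rangle$$

is independent of $n$. This quantity lies between $1-\gamma$ and $1+\gamma$ times $\|x^{n+1}\|_2^2+\|x^n\|_2^2$. Together with $a_-\|x^n\|_2^2\le\|u^n\|_2^2\le a_+\|x^n\|_2^2$, and applied to the difference of two runs, this gives (2.4) with the constant (5.1). ∎

## REFERENCES

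[1] P. A. Cioica, S. Dahlke, N. Döhring, U. Friedrich, S. Kinzel, F. Lindner, T. Raasch, K. Ritter, and R. L. Schilling. On the convergence analysis of the inexact linearly implicit Euler scheme for a class of SPDEs. *arXiv:1501.05816*, 2015.

[2] A. Cohen, S. M. Kaber, S. Müller, and M. Postel. Fully adaptive multiresolution finite volume schemes for conservation laws. *Mathematics of Computation*, 72:183–225, 2003.

[3] M. Dolbeault, P. Sachsenmaier, and F. Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. *arXiv:2611.29710*, 2026.

[4] E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Second edition, Springer, 1993.

[5] A. Harten. Multiresolution algorithms for the numerical solution of hyperbolic conservation laws. *Communications on Pure and Applied Mathematics*, 48:1305–1342, 1995.

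[6] P. Henrici. *Discrete Variable Methods in Ordinary Differential Equations*. Wiley, 1962.

[7] P. D. Lax and R. D. Richtmyer. Survey of the stability of linear finite difference equations. *Communications on Pure and Applied Mathematics*, 9:267–293, 1956.

[8] A. Mackey, H. Schaeffer, and S. Osher. On the compressive spectral method. *Multiscale Modeling & Simulation*, 12(4):1800–1827, 2014. Numbering follows the preprint, UCLA CAM Report 14-33.

[9] R. D. Richtmyer and K. W. Morton. *Difference Methods for Initial-Value Problems*. Second edition, Interscience, 1967.

[10] A. Rodgers, A. Dektor, and D. Venturi. Adaptive integration of nonlinear evolution equations on tensor manifolds. *arXiv:2008.00155*, 2020.

[11] A. Rodgers and D. Venturi. Stability analysis of hierarchical tensor methods for time-dependent PDEs. *arXiv:1908.09803*, 2019.

[12] A. Rodgers and D. Venturi. Implicit integration of nonlinear evolution equations on tensor manifolds. *arXiv:2207.01962*, 2022.

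[13] H. Schaeffer, R. Caflisch, C. Hauck, and S. Osher. Sparse dynamics for partial differential equations. *Proceedings of the National Academy of Sciences*, 110(17):6634–6639, 2013.

[14] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.
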